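# On the Dissimilarity between the Laplace and Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

On the hypersphere, the Neural Tangent Kernel (NTK) of a fully connected ReLU network and the Laplace kernel have the same Reproducing Kernel Hilbert Space (RKHS). We ask whether this can be strengthened to a comparison of their test errors on any given task, and we show that it cannot. In every fixed dimension $d\ge33$ we construct a distribution and a continuous, noiseless target on which NTK interpolation has risk at most $n^{-1+32/d}$, while Laplace kernel regression converges more slowly than any prescribed rate. The lower bound holds even if an oracle selects the bandwidth and the ridge or stopping time. It is the strongest possible, because Laplace ridge regression is always consistent. A second task reverses the roles of the two kernels. Finally, we give tasks on which NTK needs nearly quadratically fewer samples than any kernel machine built from a standard radial kernel, however it is trained.

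## 1 Introduction

An infinitely wide network trained to convergence on the squared loss computes the minimum norm interpolant for its NTK [1, 10]. Geifman et al. [7] discovered that, on the hypersphere, the NTK of a two-layer ReLU network with bias has the same RKHS as the Laplace kernel $e^{-c|x-z|}$. They proved one inclusion for deeper networks, and equality at all depths followed in [3, 5]. They also argued that the two kernels should generalize alike, and found nearly identical accuracies on real data.

How far does this similarity extend? The generalization bounds compared in [7] concern targets inside the RKHS. One would like a statement about every task: if NTK learns quickly, then a properly tuned Laplace kernel does too, perhaps with polynomially more data.

Our main result is that no such statement holds, with any overhead. There is a fixed task, in fixed dimension, that NTK learns at a polynomial rate and the optimally tuned Laplace kernel learns arbitrarily slowly. The gap is not merely the effect of a few huge predictions. After clipping, the Laplace kernel still needs $\exp(\Omega(\epsilon^{-1/2}))$ samples to keep its risk below $\epsilon$.

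The construction uses one feature that the kernels share and one that they do not. Both have a cusp at $x=z$. Hence two nearby points with opposite labels act as a dipole, whose effect on distant predictions persists as the points merge. NTK also has a singularity at $x=-z$, where the Laplace kernel is smooth. We place dipoles near a set of test points and near its antipode, so that their effects cancel for one kernel and accumulate for the other.

Finally, we consider the $\gamma$-exponential kernels, which slightly outperformed NTK in the experiments of [7]. We prove a nearly quadratic lower bound that covers all of them at once, and every method of choosing the coefficients.

## 2 Related Works

Chen and Xu [5] and Bietti and Bach [3] completed the RKHS equivalence of [7]. Both papers expand NTK at the two endpoints $x^Tz=\pm1$, and we take from them the observation that NTK is singular at the antipode. Lencevičius [11] compared the predictions of the two kernels empirically.

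Rakhlin and Zhai [14] proved that Laplace interpolation of noisy labels is inconsistent in fixed dimension for every bandwidth; see [2, 4, 8] for extensions. That failure is caused by noise, is cured by a ridge, and is shared by NTK [8], so it does not separate the kernels. We borrow from [14] the use of bump functions together with the local form of the Laplace norm in odd dimension. In the positive direction, noiseless interpolation converges for many targets outside the RKHS when the points are quasi-uniform [13].

The closest negative result we know is due to Hou and Li [9]. They design kernels with Sobolev-equivalent norms whose population bias, measured pointwise, is polynomially suboptimal over a Hölder ball. Kernels with the same eigenvalue decay can also assign different source exponents to a target [12]. Our results concern the actual Laplace and tangent kernels, a single target, the usual test risk and all tunings, and the gap is unbounded. Arbitrarily slow convergence of a given learning rule is classical [6]. Here it occurs on a task that the same rule learns quickly with an equivalent kernel.

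## 3 Separating NTK from the Exponential Kernels

Our main theorem provides, for any sequence $a_n\to0$, a task on which

$$
R(\hat f^{\rm NTK})\le n^{-1+32/d}
\qquad\text{and}\qquad
\inf_{c>0,\ \lambda\ge0}R(\hat f^{\rm Lap}_{c,\lambda})\ge a_n .
$$

We first fix the setting and state the separation. We then describe what does carry over between the kernels, and turn to general radial kernels. The proofs are in the appendices.

### 3.1 Preliminaries

A *task* is a probability measure $\mu$ on $\mathbb S^{d-1}$ together with a continuous target $f:\mathbb S^{d-1}\to[-1,1]$. The data are independent points $x_1,\dots,x_n\sim\mu$ with labels $y_i=f(x_i)$. The risk of $g$ is $R(g)=\int(g-f)^2d\mu$. We write $\bar R(g)\le R(g)$ for its risk after clipping to $[-1,1]$. The Euclidean norm is $|\cdot|$ and the RKHS norm is $\|\cdot\|$.

**Neural Tangent Kernel.** We use the kernel of [7] for a network with $L\ge2$ layers and bias parameter $\beta>0$, with biases initialized at zero (Appendix A). Its RKHS contains that of the Laplace kernel [7, Theorem 3], and the converse inclusion holds as well [5]. By the closed graph theorem the two norms are equivalent.

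**Kernel regression.** Let $K$ be the Gram matrix and $k_x=(k(x,x_i))_i$. A *regressor with parameter $\lambda>0$* is a function $\hat f(x)=k_x^T\phi(K)y$, where for all $z\ge0$

$$
0\le z\phi(z)\le1,\qquad \phi(z)\le1/\lambda,\qquad z(1-z\phi(z))\le\lambda. \tag{1}
$$

This includes ridge regression, $\phi(z)=1/(z+\lambda)$, and gradient flow stopped at time $1/\lambda$, $\phi(z)=(1-e^{-z/\lambda})/z$. The regressor with $\lambda=0$ is the minimum norm interpolant. Multiplying the kernel by a positive constant does not change the set of regressors.

### 3.2 NTK vs. the Laplace kernel in fixed dimension

**Theorem 1.** *Let $d\ge33$, $L\ge2$, $\beta>0$, and let $a_n\to0$. There is a task on $\mathbb S^{d-1}$ for which, with probability tending to one as $n\to\infty$, the following hold simultaneously.*

1. *The NTK interpolant has $R\le n^{-1+32/d}$.*
2. *For every $c>0$, the Laplace interpolant has $R\ge1/4$.*
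3. *For every $c>0$ and $\lambda\ge0$, every Laplace regressor has $R\ge a_n$ and $\bar R\ge1/(10\log^2n)$.*

The task does not depend on $n$. The lower bounds hold on a single event, so $c$ and $\lambda$ may depend on the sample and on the task. The separation also holds in the other direction.

**Theorem 2.** *Let $d\ge33$ and $a_n\to0$. There is a single task on $\mathbb S^{d-1}$ such that, for each fixed $c>0$, $L\ge2$ and $\beta>0$, with probability tending to one:*

1. *The Laplace interpolant has $R\le n^{-1+32/d}$.*
2. *The NTK interpolant has $R\ge1/4$.*
3. *Every NTK regressor has $R\ge a_n$ and $\bar R\ge1/(10\log^2n)$.*

Each task has three parts. A *bulk* with constant label rules out very narrow kernels. A sequence of *guards*, which are very close pairs with opposite labels, rules out appreciable regularization. Every remaining regressor must fit the dipoles in a sequence of *levels*, one for each dyadic sample size. For one of the two kernels, fitting these dipoles ruins the predictions on a set of measure of order $1/\log^2n$.

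### 3.3 What the common RKHS does imply

The following standard leave-one-out bound (cf. [17]) shows that these lower bounds cannot be pushed further.

**Proposition 1.** *On every task, Laplace ridge regression with $\lambda=1$ satisfies $\mathbb E R\le4(R(g)+\|g\|^2/n)$ for all $g$ in the RKHS.*

The RKHS is dense in the continuous functions, so this risk always tends to zero. Thus $a_n$ in Theorem 1 cannot be replaced by a positive constant.

Moreover, an NTK regressor with parameter $\lambda>0$ has squared norm at most $n/\lambda$. If its risk is $\epsilon$, the Laplace kernel reaches expected risk $8\epsilon$ with $O(n/(\lambda\epsilon))$ samples. A superpolynomial gap therefore requires a target outside the RKHS and a network trained essentially to convergence, as in Theorem 1.

### 3.4 NTK vs. all radial kernels

Call a kernel *radial* if on the sphere it has the form

$$
k(u)=\int_0^\infty e^{-s(1-u)}\,d\varpi(s),\qquad u=x^Tz,
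$$

for a finite measure $\varpi\ge0$. By Schoenberg's theorem [16], this covers every continuous function of $|x-z|$ that is positive definite on all Euclidean spaces. In particular it covers the Gaussian, Laplace, $\gamma$-exponential and Matérn kernels, at all bandwidths, and their mixtures.

**Theorem 3.** *For $L\ge2$ and $\beta>0$ there is $c_0>0$ such that, for every $J\ge1$, some task on a sphere of dimension $O(J^2)$ has the following properties.*

1. *For every $n$, the NTK interpolant has zero risk with probability at least $1-2Je^{-n/(4J)}$.*
2. *For every sample of size $n\le J^2/2$, every radial kernel $k$ and all real coefficients,*
$$
R\Big(\alpha_0+\sum_i\alpha_ik(\cdot,x_i)\Big)\ge c_0 .
$$

Thus NTK needs $O(J\log J)$ samples, while a radial kernel machine needs $\Omega(J^2)$, whatever its loss, regularizer or optimizer.

## 4 Conclusions

Equality of the RKHSs transfers guarantees that are expressed through the RKHS norm. It gives no general comparison between the learning curves of a fully trained wide network and a tuned Laplace kernel.

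Our distributions are singular and our labels are noiseless, so the results do not conflict with the agreement observed on benchmarks. We have not optimized the threshold $d\ge33$. It remains open whether a superpolynomial gap can occur for a density bounded above and below.

## A Formulas for the kernels

Constants $C$ may depend on $d,L,\beta$ and on the order of a derivative. Unless stated otherwise, they do not depend on $c$, $\lambda$, $n$ or the level. The notation $\tilde O$ also hides powers of $\log n$.

**The recursion for NTK.** Let $\theta_0=\arccos(x^Tz)$ and $\Theta_0=\cos\theta_0+\beta^2$, and set

$$
\cos\theta_h=\frac{\sin\theta_{h-1}+(\pi-\theta_{h-1})\cos\theta_{h-1}}{\pi},\qquad
\Theta_h=\Big(1-\frac{\theta_{h-1}}\pi\Big)\Theta_{h-1}+\cos\theta_h+\beta^2 .
$$

The NTK is $\Theta_{L-1}$. It is real analytic in $u=x^Tz\in(-1,1)$.

**Lemma 1.** *After multiplication by a positive constant, NTK has the form*

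$$
k(x,z)=\Phi(|x-z|)+\Psi(|x+z|), \tag{2}
$$

*where $\Phi,\Psi\in C^\infty[0,\infty)$ vanish on $[\sqrt3,\infty)$ and $\Phi'(0)=-1$. Moreover, $\Psi'(t)=\psi t^{\nu-1}(1+O(t))$ with $\psi\ne0$, where $\nu=1$ if $\beta\ne1$ and $\nu=3$ if $\beta=1$.*

*Proof.* The function $(1-\cos\theta_1)/\theta_0^2$ is smooth and positive on $[0,\pi]$ and equals $1/2$ at zero. Also $\theta_1\le\pi/2$. Hence $\theta_1=2\arcsin\sqrt{(1-\cos\theta_1)/2}$ is smooth in $\theta_0\in[0,\pi]$, with $\theta_1=\theta_0+O(\theta_0^2)$. By iteration, every $\Theta_h$ is smooth on $[0,\pi]$, and

$$
\Theta_h'(0)=\Theta_{h-1}'(0)-\Theta_{h-1}(0)/\pi<0\qquad(h\ge1).
$$

A partition of unity with transition on $[\pi/3,2\pi/3]$ gives (2), and we rescale so that $\Phi'(0)=-1$.

At $\theta_0=\pi-\omega$ we have

$$
s:=\cos\theta_1=\frac{\omega^3}{3\pi}+O(\omega^5),\qquad
\Theta_1=\beta^2+\frac{\beta^2-1}{\pi}\omega+\frac5{6\pi}\omega^3+O(\omega^5).
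$$

The recursion gives $\Theta_{L-1}=A(s)\Theta_1+B(s)$, where $A>0$ and both $A$ and $B$ are smooth and nondecreasing near $s=0$. If $\beta\ne1$, the coefficient of $\omega$ is nonzero. If $\beta=1$, the first nonconstant term is a positive multiple of $\omega^3$. Finally, $|x+z|=2\sin(\omega/2)$. ∎

We treat the two kernels together. The Laplace kernel is rescaled to (2) with $\Phi(t)=e^{-ct}/c$ and $\Psi=0$. For NTK we put $c=1$. Regarding $\Phi$ and $\Psi$ also as radial functions on $\mathbb R^d$, we have in both cases

$$
|\nabla^j\Phi(y)|+|\nabla^j\Psi(y)|\le C|y|^{1-j}e^{-c|y|/2}\qquad(j\ge1). \tag{3}
$$

**Dipoles.** Let $e$ be the last coordinate vector. Write $x'=x-x_de$ and $\rho(x,z)=\min(|x-z|,|x+z|)$. A *pair* with center $w\perp e$ and half-width $\delta\le1/2$ consists of two unit vectors $w\pm\delta e$. Its *dipole* is

$$
D_w(x)=\frac{k(x,w+\delta e)-k(x,w-\delta e)}{\Phi(0)-\Phi(2\delta)} .
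$$

This function depends only on $x^Tw$ and $x_d$. It is odd in $x_d$ and equals $\pm1$ at $w\pm\delta e$. Put $\kappa_\delta=2\delta/(\Phi(0)-\Phi(2\delta))=1+O(c\delta)$.

**Lemma 2.** *For $x\in\mathbb S^{d-1}$ and $w\in\mathbb R^d$ with $t:=\rho(x',w)\ge2(|x_d|+\delta)$, define*

$$
T(x,w)=\frac{\kappa_\delta}4\iint_{[-1,1]^2}\Big[\partial_d^2\Psi\big(x'+w+(s\delta+s'x_d)e\big)-\partial_d^2\Phi\big(x'-w+(s\delta+s'x_d)e\big)\Big]ds\,ds' .
$$

*Then $|\nabla_w^jT|\le Ct^{-1-j}e^{-ct/8}$ for $j\ge0$. If $w$ is the center of a pair of half-width $\delta$, then $D_w(x)=x_dT(x,w)$.*

*Proof.* The arguments of $\Phi$ and $\Psi$ have length at least $t/2$, and $\kappa_\delta\le C(1+ct)$. The bound therefore follows from (3). For the identity, apply to $\Phi$ and $\Psi$ along the direction $e$ the formula

$$
H(x_d+\delta)-H(x_d-\delta)=\tfrac12\delta x_d\iint H''(s\delta+s'x_d)\,ds\,ds',
$$

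which holds for every smooth even function $H$. ∎

## B Estimates in the RKHS

In Appendices B–D the dimension $d$ is odd. For functions on $\mathbb R^d$ put

$$
\|g\|_{[c]}^2=\sum_{j=0}^{(d+1)/2}c^{d+1-2j}\int|\nabla^jg|^2 .
$$

The Fourier transform of $e^{-c|x|}/c$ is $(c^2+|\xi|^2)^{-(d+1)/2}$ times a constant depending only on $d$. Restriction to the sphere does not increase the RKHS norm, so $\|g\|\le C\|g\|_{[c]}$ for the Laplace kernel, uniformly in $c$. By [7, Theorem 3] the same holds for NTK with $c=1$. Functions with disjoint supports are orthogonal in $\|\cdot\|_{[c]}$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. Let $\chi_{z,s}(x)=\chi((x-z)/s)$. Scaling gives

$$
\|\chi_{z,s}\|_{[c]}^2\le C(1+cs)^{d+1}/s,\qquad
\|x_d\chi_{z,s}\|_{[c]}^2\le C(1+cs)^{d+1}s\quad\text{if }z_d=0. \tag{4}
$$

Let $X$ be a finite subset of the sphere, and let $\mathcal H_X$ be the span of $k(\cdot,x)$ for $x\in X$. Each element of $\mathcal H_X$ is the minimum norm interpolant of its own values on $X$.

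**Lemma 3.** *Any values $v$ on $X$ have an interpolant of squared norm at most $C\sum_xv(x)^2(c+1/s(x))$, where $s(x)$ is the distance from $x$ to $X\setminus\{x\}$.*

*Proof.* Use disjoint bumps of radii $\min(s(x)/2,1/c)$ and apply (4). ∎

**Lemma 4.** *Let $G\in\mathcal H_X$.*

1. *If $z\pm\eta e$ are unit vectors and $\rho(z,x)\ge s\ge4\eta$ for all $x\in X$, then*
$$
|G(z+\eta e)-G(z-\eta e)|\le C\eta s^{-1/2}\|G\|.
$$
2. *For the Laplace kernel, if a unit vector $z$ is at distance at least $s\ge1/c$ from $X$, then $|G(z)|^2\le Cc^{-1}e^{-cs/4}\|G\|^2$.*

*Proof.* The difference in part 1 equals $\langle G,g\rangle$ for any $g$ that agrees on $X$ with $k(\cdot,z+\eta e)-k(\cdot,z-\eta e)$. For the $\Phi$ term of (2), take

$$
g(x)=(1-\chi_{z,s}(x))\big[\Phi(x-z-\eta e)-\Phi(x-z+\eta e)\big].
$$

With $t=|x-z|$, (3) gives $|\nabla^jg|\le C\eta t^{-j}e^{-ct/4}$. Since $(ct)^{d+1-2j}e^{-ct/2}$ is bounded,

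$$
\|g\|_{[c]}^2\le C\eta^2\int_{t\ge s/2}t^{-d-1}dx\le C\eta^2/s .
$$

The $\Psi$ term is treated in the same way around $-z$.

For part 2 take $g=(1-\chi_{z,s})\Phi(\cdot-z)$. Now $|\nabla^jg|\le Cc^{-1}t^{-j}e^{-ct/2}$, and the same integration gives $\|g\|_{[c]}^2\le Cc^{-2}s^{-1}e^{-cs/4}$. ∎

The next fact is familiar from Nyström approximation [15]. We include a proof.

**Lemma 5.** *Fix the kernel, $\mu$ and $\varsigma>0$. With probability tending to one, every $g$ in the RKHS that vanishes on the sample satisfies $\int g^2d\mu\le n^{-1+\varsigma}\|g\|^2$.*

*Proof.* Rescale so that $k(x,x)=1$, and let $S=\mathbb E\,k(\cdot,x)\otimes k(\cdot,x)$, which has trace one. Let $P_t$ project onto the functions vanishing at $x_1,\dots,x_t$, and put $S_t=P_tSP_t$. We must bound $\|S_n\|_{\rm op}$.

We have $P_{t+1}=P_t-v\otimes v$, where $v$ is the normalization of $P_tk(\cdot,x_{t+1})$, or zero. For an integer $p\ge1$, Jensen's inequality in an eigenbasis of $S_{t+1}$ gives

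$$
\operatorname{tr}S_{t+1}^p\le\operatorname{tr}(P_{t+1}S_t^p)=\operatorname{tr}S_t^p-\langle v,S_t^pv\rangle .
$$

The conditional expectation of the last inner product is at least $\operatorname{tr}S_t^{p+1}$, which is itself nonincreasing in $t$. Summing over $h$ steps yields $\mathbb E\operatorname{tr}S_{t+h}^{p+1}\le h^{-1}\mathbb E\operatorname{tr}S_t^p$. By iteration, $\mathbb E\|S_n\|_{\rm op}^{p+1}\le\lfloor n/p\rfloor^{-p}$. Take $p$ large and apply Markov's inequality. ∎

## C The task

### C.1 Construction

Let $m=\lfloor(d-5)/2\rfloor\ge14$, so that $13/m\le32/d$. Both kernels keep their form on a great subsphere, so we may assume $d=2m+5$. Decompose orthogonally

$$
\mathbb R^d=\operatorname{span}(e_1,e_2)\oplus U\oplus V\oplus\mathbb Re,\qquad\dim U=\dim V=m+1 .
$$

Let $\mathbb S_V$ be the unit sphere of $V$, and let $o(\theta)=e_1\cos\theta+e_2\sin\theta$. Put $\varepsilon=25/(24m)$, so that

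$$
1/m<\varepsilon,\qquad12\varepsilon<13/m<1 .
$$

Let $q=2m$ and $\omega_i=(-1)^i\binom qi$. Fix $s_0\ge10$ such that

$$
Q_p:=\sum_{i=0}^q\omega_i\big(1+(s_0+i)^2\big)^{p/2}\ne0\qquad\text{for }p=\pm1 .
$$

Any large $s_0$ works. Indeed, a $q$th difference equals, up to sign, a value of the $q$th derivative, and here that derivative is a nonzero algebraic function.

Let $\ell_0$ be a large constant. For $\ell\ge\ell_0$ define the following parameters, whose index $\ell$ we often omit:

$$
N=2^\ell,\quad J=\lceil N/\ell^2\rceil,\quad r=N^{-\varepsilon},\quad b=N^{-1/2+5\varepsilon},\quad\eta=\ell^4N^{-1/2-4\varepsilon},\quad\delta=N^{-6}.
$$

**Levels.** Level $\ell$ consists of a *sheet* and $2(q+1)J$ pairs. The sheet is

$$
\Big\{\sqrt{1-r^2-\eta^2}\;o(1/\ell)+r\zeta\pm\eta e:\ \zeta\in\mathbb S_V\Big\}.
$$

It has label 0 and mass $\ell^{-2}$, with $\zeta$ and the sign uniformly distributed.

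Choose disjoint sets $A^+,A^-$ of $J$ points each in the ball of radius $r/\ell$ in $U$, so that their union is $2r^2$-separated. This is possible by a volume argument, because $(2\ell r)^{-(m+1)}\ge2N$ for large $\ell$. The pairs have half-width $\delta$ and centers

$$
w^\pm_{i,a}=\pm\Big(\sqrt{1-\delta^2-|a|^2}\;o\big(1/\ell+(s_0+i)r\big)+a\Big),\qquad0\le i\le q,\quad a\in A^\pm .
$$

Each point of a pair is an atom of mass $1/N$. The labels are $f(w\pm\delta e)=\pm b_w$, where

$$
b_w=b\,\omega_i\ \text{ for }w=w^-_{i,a},\qquad b_w=\tau_\ell\,b\,\omega_i\ \text{ for }w=w^+_{i,a}.
$$

The bounded sequence $\tau_\ell$ is chosen in Section C.2.

**Guards.** For $j\ge\ell_0$, guard $j$ is the pair with half-width $\delta'_j\le2^{-j}$ and center in the direction $o(1+1/j)$. Its two atoms have mass $2^{-j}$ each and labels $\pm2^{-j}$.

**Bulk.** The remaining mass is uniform on $\mathbb S_V$, with label 1.

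For large $\ell_0$, the bulk has mass at least $1/2$ and all labels lie in $[-1,1]$. The labels tend to zero at the additional limit points $\pm o(0)$ and $o(1)$. By Tietze's theorem they extend to a continuous target.

**The widths of the guards.** Choose $\Delta_n\in(0,1/2)$ so that, with probability at least $1-1/n$, each sampled point outside the guards is at distance at least $\Delta_n$ from all other distinct sampled points. This choice does not depend on the widths $\delta'_j$, since the guards are at distance at least $1/2$ from everything else. Choose integers $j(n)\ge\ell_0$ tending to infinity so slowly that, for large $n$,

$$
8^{-j(n)}/4\ge\max(a_n,1/\log n). \tag{5}
$$

Each value $j$ occurs for only finitely many $n$, so we can require

$$
\delta'_{j(n)}\le4^{-j(n)}\Delta_n^2\,n^{-3}\qquad\text{for all }n. \tag{6}
$$

**Geometry.** Call each level or guard a *block*, and each pair or sheet a *cell*. To a pair we attach the bump centered at its center, with radius twice its half-width. To a sheet we attach $\chi_{o(1/\ell),4r}$. The radius of a cell means the radius of its bump. For large $\ell_0$ the following hold.

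- **(G1)** The bumps have disjoint supports, avoid the bulk, and equal 1 on their cells. The sum of their radii is at most $C$.
- **(G2)** Distinct centers of one level are at $\rho$-distance at least $2r^2$. They are at $\rho$-distance at least $r$ from $x'$ for every $x$ in the sheet of that level.
- **(G3)** Consider two different blocks with indices $i,i'$, and let $t_0=\max(i^{-2},i'^{-2})/8$. Their cells have radii at most $t_0/8$. If $x$ lies in one block and $w$ is a center of the other, then $\rho(x',w)\ge t_0$. This remains true for $w$ on the circular arcs joining $w^\pm_{0,a}$ to $w^\pm_{q,a}$.

All centers are orthogonal to $V$. Consequently **every dipole vanishes on the bulk and is a constant multiple of $x_d$ on every cell.** We call this multiple its *slope* on the cell.

### C.2 Cancellation for one kernel only

For $x$ in the sheet of level $\ell$, put

$$
P^\pm_\ell=\sum_{i,a}\omega_iT(x,w^\pm_{i,a}),\qquad M_\ell=b\,(\tau_\ell P_\ell^++P_\ell^-).
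$$

Thus $M_\ell$ is the slope on that sheet of $\sum_wb_wD_w$, summed over all pairs of the level.

**Lemma 6.** *As $\ell\to\infty$ and $cr\to0$, both kernels satisfy $P^+_\ell=Jr^{-1}(Q_{-1}+o(1))$. For NTK, $P^-_\ell=\psi Jr^{\nu-2}(Q_{\nu-2}+o(1))$. For the Laplace kernel, $|P^-_\ell|\le CJr^q\le C/N$ for all $c$.*

*Proof.* Uniformly in $a$,

$$
|x'\mp w^\pm_{i,a}|=r\sqrt{1+(s_0+i)^2}\,(1+o(1)).
$$

We have $\partial_d^2\Phi(y)=\Phi'(|y|)/|y|+O(y_d^2|y|^{-3})$, and likewise for $\Psi$. In Lemma 2 this error is $O(\eta^2r^{-3})=o(r)$. Only $\Phi$ contributes to $P^+_\ell$, and $\Phi'(t)=-1+O(ct)$. For NTK only $\Psi$ contributes to $P^-_\ell$, and Lemma 1 applies. This proves the first two claims.

For the Laplace kernel $\Psi=0$, and $|x'-w|\ge1$ along the arcs through the centers $w^-_{i,a}$. By (3), the $q$th derivative of $T$ along these arcs is bounded uniformly in $c$. The sum over $i$ is a $q$th difference with step $r$, so it is $O(r^q)$. Finally, $r^q\le N^{-2}$. ∎

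For Theorem 1 choose $\tau_\ell=-P^-_\ell/P^+_\ell$, computed for NTK. Then $|\tau_\ell|\asymp r^{\nu-1}$. For Theorem 2 choose $\tau_\ell=0$, so that the task does not depend on any kernel.

In each theorem, call the kernel of part 1 *favored* and the other one *disfavored*. Lemma 6 gives

$$
|M_\ell|\le C/N\qquad\text{for the favored kernel,} \tag{7}
$$

and, whenever $\ell$ is sufficiently large and $cr$ is sufficiently small,

$$
|M_\ell|\ge bJr/C\ge N^{1/2+4\varepsilon}/(C\ell^2)\qquad\text{for the disfavored kernel.} \tag{8}
$$

### C.3 The random sample

Let $X$ be the set of sampled points. A pair is *complete* if both of its points are in $X$. Let $p_\ell$ be the probability that a given pair of level $\ell$ is complete, and let $n_\ell$ be the number of atoms of that level in $X$. Define

$$
Z_\ell=\sup_{\|g\|_{[1]}\le1}\Big|\sum_{w\text{ in level }\ell}\big(\mathbf 1\{w\text{ complete}\}-p_\ell\big)\,b_w\,g(w)\Big| .
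$$

Each sample from the bulk or a sheet has a direction $\zeta_i\in\mathbb S_V$. Give the other samples auxiliary independent uniform directions, and let $s_i=\min_{i'\ne i}|\zeta_i-\zeta_{i'}|$ for $1\le i\le n$.

**Lemma 7.** *With probability tending to one, all of the following hold.*

- (a) $\sum_\ell r_\ell^{-2}(Z_\ell^2+b_\ell^2n_\ell)\le n^{12\varepsilon}\log n$.
- (b) *The sum of $\mu(\{x\})f(x)^2$ over unsampled atoms is at most $n^{-1+10\varepsilon}\log n$.*
- (c) $\sum_{i=1}^n1/s_i\le n^{1+1/m}\log n$.
- (d) *No guard with $j>2\log_2n$ is sampled, and the separation defining $\Delta_n$ holds.*

*Proof.* Point evaluations are uniformly bounded functionals for $\|\cdot\|_{[1]}$. Deleting a sample changes the functional $g\mapsto\sum_{w\text{ complete}}b_wg(w)$ only if that sample is an atom of the level seen exactly once. In that case the change has norm at most $Cb$. The Efron–Stein inequality, applied coordinatewise in the dual Hilbert space, gives $\mathbb EZ_\ell^2\le Cb^2\,\mathbb En_\ell$. Since $n_\ell\le\min(N,n)$, the sum in (a) has expectation at most

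$$
C\sum_\ell N^{12\varepsilon}\min(1,n/N)\le Cn^{12\varepsilon}.
$$

The sum in (b) has expectation at most

$$
C\sum_\ell N^{-1+10\varepsilon}e^{-n/N}+C\sum_j8^{-j}e^{-n2^{-j}}\le Cn^{-1+10\varepsilon}.
$$

Next, $\Pr(s_i\le s)\le Cns^m$, which gives $\mathbb E(1/s_i)\le Cn^{1/m}$. Markov's inequality proves (a)–(c), and a union bound proves (d). ∎

This event does not depend on the kernel used for regression. We assume from now on that it holds.

The next lemma shows that, apart from a correction of small norm, a dipole affects only its own pair and the sheet of its own level.

**Lemma 8.** *Assign arbitrary coefficients $v_j$ to the complete guards, with dipoles $D_j$, and let*

$$
F=\sum_{\text{complete level pairs}}b_wD_w+\sum_{\text{complete guards}}v_jD_j\in\mathcal H_X,\qquad\Gamma=\sum_jj^2|v_j| .
$$

*For either kernel and every $c$, there is $g_1$ with $\|g_1\|^2\le\tilde O(n^{12\varepsilon})+C\Gamma^2$ such that $F-g_1$ equals*

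- *$\pm b_w$ on complete level pairs, and $\pm v_j$ on complete guards;*
- *zero on all other pairs and on the bulk;*
- *$\sigma_\ell x_d$ on the sheet of level $\ell$, where*

$$
|\sigma_\ell-p_\ell M_\ell|\le Cr^{-3/2}Z_\ell,\qquad|\sigma_\ell|\le C\min(N,n)\,b/r. \tag{9}
$$

*Proof.* Suppose that $4(|x_d|+\delta)\le t_0\le\rho(x',w)$ for all centers $w$ of level $\ell$. Multiply $T(x,\cdot)$ by $\chi_{0,2}(1-\chi_{x',t_0})(1-\chi_{-x',t_0})$. This does not change its values at the centers. By Lemma 2, the squared $[1]$-norm of the product is at most

$$
Ce^{-ct_0/8}\int_{|y|\ge t_0/2}|y|^{-d-3}dy\le Ct_0^{-3}e^{-ct_0/8}.
$$

Therefore

$$
\Big|\sum_{w\text{ complete}}b_wT(x,w)-p_\ell\sum_wb_wT(x,w)\Big|\le Ct_0^{-3/2}e^{-ct_0/16}Z_\ell. \tag{10}
$$

Let $\sigma_\ell$ be the slope that the complete pairs of level $\ell$ produce on their own sheet. Taking $t_0=r$ in (10) gives the first bound in (9). Lemma 2 gives the second.

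Now let $x$ lie in a cell of radius $s$, and consider a level $\ell$ that does not contain $x$. Take $t_0$ from (G3), so that $t_0\ge\max(s,\ell^{-2}/8)$. Taking $q$th differences along the arcs gives

$$
\Big|\sum_wb_wT(x,w)\Big|\le CbJr^qt_0^{-1-q}e^{-ct_0/8}\le C\ell^{2q+2}N^{-1}e^{-cs/16}.
$$

A guard $j$ that does not contain $x$ contributes a slope of at most $Cj^2|v_j|e^{-cs/16}$. Together with (10), the total slope on the cell from all other blocks is at most

$$
C\Big(1+\Gamma+\sum_\ell\ell^3Z_\ell\Big)e^{-cs/16}.
$$

By Cauchy–Schwarz and Lemma 7(a), $\sum_\ell\ell^3Z_\ell=\tilde O(n^{6\varepsilon})$. If the cell is a pair in some level, the other pairs of that level add a slope of at most $CN^2e^{-cs/16}$, by (G2) and Lemma 2.

For each cell, multiply its bump by $x_d$ and by the sum of the slopes just estimated. Let $g_1$ be the sum of these functions. Then $F-g_1$ has the stated values. In (4), the exponential factors absorb $(1+cs)^{d+1}$. By (G1),

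$$
\|g_1\|^2\le C\Big(1+\Gamma+\sum_\ell\ell^3Z_\ell\Big)^2+C\sum_\ell N\cdot N^4\delta,
$$

and the last sum converges. ∎

## D Proof of the main theorems

We prove Theorems 1 and 2 together.

### D.1 The favored kernel

Here the kernel is fixed, and constants may depend on it. Apply Lemma 8 with $v_j=2^{-j}$, so that $\Gamma\le C$. We use three more functions.

- Let $g_0$ be a fixed smooth function equal to 1 on the bulk and 0 on all cells.
- Let $g_2=\sum_\ell\sigma_\ell x_d\,\chi_{o(1/\ell),4r}$. By (4), (7), (9) and Lemma 7(a),
$$
\|g_2\|^2\le C\sum_\ell\sigma_\ell^2r\le C+C\sum_\ell r^{-2}Z_\ell^2=\tilde O(n^{12\varepsilon}).
$$
- Let $g_3$ be the sum of $f(x)\chi_{x,s}$ over sampled atoms whose partners are unsampled. Take $s=r^2/2$ in a level and $s=j^{-2}/100$ in guard $j$. These bumps are disjoint, and each meets the support of $\mu$ only in its own pair. By Lemma 7(a),
$$
\|g_3\|^2\le C\sum_\ell n_\ell b^2r^{-2}+C\sum_jj^24^{-j}=\tilde O(n^{12\varepsilon}).
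$$

Put $g=g_0-g_1-g_2+g_3$. Then $F+g=f$ on the bulk, on the sheets and at all sampled atoms. At unsampled atoms, $|F+g-f|\le2|f|$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H_X$. Since $F\in\mathcal H_X$, the interpolant is $\hat f=F+\Pi g$. Hence

$$
\hat f-f=(\Pi g-g)+(F+g-f).
$$

The first term vanishes on $X$ and has squared norm at most $\|g\|^2=\tilde O(n^{12\varepsilon})$. Lemmas 5 and 7(b) give, for any fixed $\varsigma>0$ and with probability tending to one,

$$
R(\hat f)=\tilde O(n^{-1+12\varepsilon+\varsigma}).
$$

Since $12\varepsilon<13/m\le32/d$, this proves part 1 of both theorems.

### D.2 The disfavored kernel

All estimates are now uniform in $c$ and in the regressor. Let $j=j(n)$. By (5), a regressor with $\bar R\ge8^{-j}/4$ already satisfies part 3. It therefore suffices to consider $\hat f$ that is either an interpolant or has $\bar R(\hat f)<8^{-j}/4$, and to prove

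$$
R(\hat f)\ge1/4,\qquad\bar R(\hat f)\ge1/(10\log^2n). \tag{11}
$$

**Step 1: the residuals have an interpolant of small norm.** Let $\xi_i=y_i-\hat f(x_i)$. Consider the values on $X$ that equal these residuals outside the guards and zero on the guards. We claim that they have an interpolant of squared norm at most $C(cn+1)$.

This is trivial for $\lambda=0$. For $\lambda>0$, (1) gives

$$
|\xi|^2\le n,\qquad\|\hat f\|^2\le n/\lambda,\qquad\Big\|\sum_i\xi_ik(\cdot,x_i)\Big\|^2\le\lambda n. \tag{12}
$$

If $c\ge1/\Delta_n$, the claim follows from Lemma 3 and $|\xi|^2\le n$.

Suppose $c<1/\Delta_n$. Since $\bar R(\hat f)<8^{-j}/4$, the values of $\hat f$ at the two atoms of guard $j$ differ by at least $2^{-j}$. The two kernel sections at these atoms have squared distance $2(\Phi(0)-\Phi(2\delta'_j))\le C\delta'_j$. Hence $4^{-j}\le C\delta'_j\|\hat f\|^2$, and so $\lambda\le Cn4^j\delta'_j$.

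Let $x\in X$ lie outside the guards. By Lemma 3, its indicator on $X$ has an interpolant of squared norm at most $C/\Delta_n$. Take the inner product of this interpolant with $\sum_i\xi_ik(\cdot,x_i)$. Repeated samples have equal residuals, so by (12) the squared residual at $x$ is at most $C\lambda n/\Delta_n$. Lemma 3 and (6) now bound the required squared norm by

$$
Cn^34^j\delta'_j/\Delta_n^2\le C .
$$

**Step 2: subtracting the dipoles.** Apply Lemma 8, taking as the coefficient of each complete guard half the difference between the two values of $\hat f$ on it. We have $|\hat f|\le2\sqrt n$ on $X$, so Lemma 7(d) gives $\Gamma=\tilde O(\sqrt n)$. Hence $\|g_1\|^2=\tilde O(n)$.

Put $G=\hat f-F\in\mathcal H_X$. We claim that

$$
\|G\|^2=\tilde O\big(n^{1+5\varepsilon}(c+n^{1/m})\big). \tag{13}
$$

It suffices to interpolate the values of $G+g_1=\hat f-(F-g_1)$ on $X$ within this bound. After removing the residuals of Step 1, these values vanish on complete level pairs. The remaining values fall into four groups.

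- *Bulk.* The value is 1, and the nearest neighbor is at distance at least $s_i/2$. Lemmas 3 and 7(c) give squared norm $\tilde O(n(c+n^{1/m}))$.
- *Sheets.* By (9), the value has magnitude at most $B_\ell=C\ell^4\min(N,n)N^{-1+2\varepsilon}$. The nearest neighbor is at distance at least $rs_i/2$. Since $\max_\ell B_\ell^2/r_\ell=\tilde O(n^{5\varepsilon})$, the same lemmas give the bound in (13).
- *Incomplete level pairs.* The value is $O(b)$, and the nearest neighbor is at distance at least $r^2$. Since $b^2r^{-2}\le1$, the squared norm is at most $Cn(c+1)$.
- *Guards.* On the sampled part of guard $i$ the value is a constant of size $O(\sqrt n)$. If $\delta'_i\le1/(2c)$, use one bump of radius $\min(i^{-2}/100,1/c)$ at its center. Otherwise use a bump of radius $\min(\delta'_i,1/c)$ at each atom. By (4) and Lemma 7(d), the total squared norm is $\tilde O(n(c+1))$.

This proves (13).

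**Step 3: the test error.** Let $h=n^{-1/m}/\log n$. Call a direction $\zeta\in\mathbb S_V$ *free* if it is at distance at least $h$ from every $\zeta_i$. The directions that are not free have measure at most $Cnh^m=o(1)$.

*Case $c\ge n^{1/m}\log^3n$.* This case arises only for the Laplace kernel. At a free point $z$ of the bulk, $F(z)=0$. Lemma 4(2) and (13) give

$$
|\hat f(z)|^2\le\tilde O(n^2)\,e^{-(\log^2n)/4}=o(1).
$$

The bulk has label 1 and mass at least $1/2$. Hence $\bar R(\hat f)\ge1/2-o(1)$, which implies (11).

*Case $c<n^{1/m}\log^3n$.* Take the level with $N\le n<2N$. Then $p_\ell\ge1-2\exp(-1)>1/4$. Also $cr\to0$, because $\varepsilon>1/m$. Lemma 7(a) gives $r^{-3/2}Z_\ell=\tilde O(n^{13\varepsilon/2})$, and $13\varepsilon/2<1/2+4\varepsilon$. So (8) and (9) imply

$$
|\sigma_\ell|\ge N^{1/2+4\varepsilon}/(C\ell^2).
$$

The slope of $F$ on this sheet differs from $\sigma_\ell$ by the contribution of the other blocks. By the proof of Lemma 8 that contribution is $\tilde O(\sqrt n)$. Hence the slope of $F$ obeys the same lower bound.

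Let $z\pm\eta e$ be the two points of the sheet in a free direction. Then $\rho(z,x)\ge rh\ge4\eta$ for every $x\in X$. Lemma 4(1) and (13) give

$$
\frac{|G(z+\eta e)-G(z-\eta e)|}{2\eta}\le C(rh)^{-1/2}\|G\|=\tilde O\big(n^{1/2+3\varepsilon+1/m}\big).
$$

Since $1/m<\varepsilon$, this is negligible compared with the slope of $F$. By the definition of $\eta$,

$$
|\hat f(z+\eta e)-\hat f(z-\eta e)|\ge\ell^2/C .
$$

Thus, after enlarging $C$, we have $|\hat f|\ge\ell^2/C$ on at least a third of the sheet. The sheet has label 0 and mass $\ell^{-2}$. Since $\ell=\lfloor\log_2n\rfloor$, for large $n$ we obtain

$$
R(\hat f)\ge\ell^2/C\ge1/4,\qquad\bar R(\hat f)\ge\frac1{3\ell^2}\ge\frac1{10\log^2n}.
$$

This proves (11), and with it Theorems 1 and 2. ∎

### D.3 Proof of Proposition 1

Use the normalization $k(x,x)=1$, and run ridge regression on $n+1$ samples. The leave-one-out residual at $x_i$ equals the training residual divided by $((K+I)^{-1})_{ii}$. This diagonal entry is at least $1/(K_{ii}+1)=1/2$. By optimality of the ridge solution, the sum of squared training residuals is at most $\sum_i(g(x_i)-y_i)^2+\|g\|^2$. Divide by $n+1$, take expectations and use exchangeability. ∎

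## E Radial kernels

Write $k_*$ for the NTK, normalized as in Lemma 1. Let $\mathcal E$ be the set of functions $\varphi(u)=\pm\int_0^\infty e^{su}d\varpi(s)$, with $\varpi\ge0$, that are finite at $u=1/2$. In this appendix constants depend only on $L$ and $\beta$.

**Lemma 9.** *There are $Q\ge3$ and $\varsigma>0$ such that every $\varphi\in\mathcal E$ satisfies*

$$
\max_{2\le i\le Q}|\varphi(1/i)-k_*'(1/i)|\ge\varsigma .
$$

*Proof.* Otherwise, for each $Q$ there is $\varphi_Q\in\mathcal E$ for which this maximum is below $1/Q$. On the half-plane $\operatorname{Re}u<1/2$, the function $\varphi_Q$ is holomorphic and bounded by $|\varphi_Q(1/2)|\le|k_*'(1/2)|+1$. By Montel's theorem, a subsequence converges to a holomorphic function. The limit agrees with $k_*'$ at $1/3,1/4,\dots$, and hence on $(-1,1/2)$.

It follows that $k_*$ extends analytically through $-1$. But by Lemma 1, $k_*(u)-k_*(-1)$ is asymptotic to a nonzero multiple of $(1+u)^{\nu/2}$ with $\nu$ odd. This is a contradiction. ∎

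**Proof of Theorem 3.** Take orthonormal vectors $e,e_0,e_0',e_1,\dots,e_J$. The support of $\mu$ contains the $J$ pairs

$$
e_0/\sqrt2+\sqrt{1/2-\delta^2}\;e_j\pm\delta e,\qquad1\le j\le J,
$$

with mass $1/(4J)$ on each point.

Let $\eta=1/(2J)$. For $2\le i\le Q$ put $u_i=1/i$ and $z_i=\sqrt2\,u_ie_0+\sqrt{1/2-2u_i^2}\;e_0'$. For each *type* $(i,\pm)$, add $J^2$ *probes*

$$
z_i\pm\eta e+\sqrt{1/2-\eta^2}\;v,
$$

where each probe has its own new orthonormal vector $v$. The probes share mass $1/2$ equally. The dimension is $O(J^2)$.

On the support, let $f=A^{-1}\sum_jD_j$, where $D_j$ are the NTK dipoles of the pairs. As $\delta\to0$, the sum $\sum_jD_j$ tends to $\pm1$ on the pairs and to $\pm k_*'(u_i)/2$ on probes of type $(i,\pm)$. A suitable constant $A$ therefore ensures $|f|\le1$ on the support for small $\delta$, and we extend $f$ continuously.

If all pairs are complete, then $A^{-1}\sum_jD_j$ lies in $\mathcal H_X$ and interpolates the data, so it is the NTK interpolant. A union bound proves part 1.

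For part 2, let $\hat f=\alpha_0+\sum_{x\in X}\alpha_xk(\cdot,x)$ have risk $\epsilon^2$. At least half of the probes of each type are unsampled, and $\hat f$ takes a common value $t_{i,\pm}$ on them. Writing $f_{i,\pm}$ for their label, we get

$$
|t_{i,\pm}-f_{i,\pm}|\le C\epsilon. \tag{14}
$$

At a sampled probe $x$ of this type,

$$
\hat f(x)=t_{i,\pm}+\alpha_x\big(k(1)-k(1/2+\eta^2)\big).
$$

Since $k$ is increasing and convex, the last factor is at least $k'(3/4)/4$. Summing over the sampled probes and using (14) and Cauchy–Schwarz gives

$$
k'(3/4)\sum_{\text{sampled probes}}|\alpha_x|\le CJ^2\epsilon. \tag{15}
$$

Now consider $t_{i,+}-t_{i,-}$. The pairs contribute

$$
\varphi(u_i):=\alpha\,\big[k(u_i+\delta\eta)-k(u_i-\delta\eta)\big],
$$

where $\alpha$ is a signed sum of their coefficients and does not depend on $i$. The function $\varphi$ belongs to $\mathcal E$, because

$$
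k(u+\delta\eta)-k(u-\delta\eta)=\int e^{su}\,2e^{-s}\sinh(s\delta\eta)\,d\varpi(s).
$$

A sampled probe contributes at most $2\eta^2k'(3/4)|\alpha_x|$ in absolute value. By (15), the probes together contribute at most $C\epsilon$. Combining this with (14),

$$
|A\varphi(u_i)-k_*'(u_i)|\le C\epsilon+o(1)\qquad(2\le i\le Q).
$$

The last term tends to zero with $\delta$ and depends on neither $k$ nor $\hat f$. Fix $\delta$ so that it is at most $\varsigma/2$. Lemma 9 then gives $\epsilon\ge\varsigma/(2C)$. ∎
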